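# The optimal gap-dependent regret of round-based elimination with many arms and small gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

ClusUCB and UCB-Improved are round-based bandit algorithms: they pull all surviving arms equally often and delete arms permanently. We determine, to first order, the best regret bound that such an algorithm can have in terms of the smallest gap $\Delta$. Rewards lie in $[0,1]$, the horizon $T$ is known, $\Delta\to0$, $H=T\Delta^2\to\infty$, and there are $K=H^{\kappa+o(1)}$ arms with $0\le\kappa<1$. Among round-based algorithms with regret at most $KH^{o(1)}/\Delta$ whenever $H\ge K$, the optimal bound is $g(\kappa)(K-1)\log H/(2\Delta)$. The function $g$ is explicit and changes form at $\kappa=1/3$, $\sqrt2-1$ and $(2+\sqrt2)/4$. The bound is attained by an elimination rule that consults the runner-up as well as the leader. For $0<\kappa<1$, no tuning of ClusUCB in this class attains it, whatever the number of clusters.

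## 1. Introduction

A stochastic bandit has a set $A$ of $K\ge2$ arms, with rewards in $[0,1]$ and unknown means $r_i$. We assume a unique optimal arm $*$ with mean $r^*$, and write $\Delta_i=r^*-r_i$ and $\Delta=\min_{i\ne*}\Delta_i$. If arm $i$ receives $N_i(T)$ of the $T$ pulls, the expected regret is

$$\mathbb E[R_T]=\sum_{i\in A}\Delta_i\,\mathbb E[N_i(T)].$$

Lai & Robbins (1985) found the optimal asymptotic regret for a fixed instance. UCB-Improved (Auer & Ortner, 2010) works in rounds and has regret $O(K\log(T\Delta^2)/\Delta)$. ClusUCB (Anonymous) adds a random partition of the arms into clusters, and is aimed at problems with many arms and small gaps. Its authors state the bound

$$O\Big(\frac K\Delta\log\frac{T\Delta^2}{\sqrt{\log K}}\Big),\tag{1}$$

in which the cost per arm falls as $K$ grows. We ask how far it can fall for any round-based algorithm, and whether clustering is what makes it fall.

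Two earlier results are closest to this question. For two Gaussian arms, Garivier et al. (2016) proved that uniform exploration followed by commitment costs exactly twice the Lai–Robbins constant. For unrestricted algorithms, with $K=T^{\kappa+o(1)}$ Gaussian arms and gaps that shrink subpolynomially, Chan & Hu (2019) proved that the Lai–Robbins constant is multiplied by $1-\kappa$. Elimination algorithms have also been analysed sharply for best-arm identification (Hassidim et al., 2020; Khair & Komiyama, 2026). We know of no earlier sharp constant for their regret when $K$ grows.

### Our Work

The two closest results together suggest that round-based algorithms should pay $2(1-\kappa)$ times the Lai–Robbins constant. We show that this is correct only for $\kappa\le1/3$. Table 1 gives the full answer, with $H=T\Delta^2$.

**Table 1:** Leading term of the worst-case regret at smallest gap $\Delta$, in units of $(K-1)/\Delta$. Algorithms are admissible and limits are along small-gap sequences, both defined in Section 2.

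| $\kappa=\lim\frac{\log K}{\log H}$ | Optimal round-based algorithm | Lower bound for ClusUCB |
|---|---|---|
| $[0,\frac13]$ | $\log(H/K)$ | $\log H$ |
| $[\frac13,\sqrt2-1]$ | $\log^2(HK)/(8\log K)$ | $\log H$ |
| $[\sqrt2-1,\frac12]$ | $\frac{1+\sqrt2}4\log H$ | $\log H$ |
| $[\frac12,\frac{2+\sqrt2}4]$ | $\frac{1+\sqrt2}4\log H$ | $\frac12\big(\sqrt{\log K}+\sqrt{\log(H/K)}\big)^2$ |
| $[\frac{2+\sqrt2}4,1)$ | $\frac12\big(\log K+\sqrt{\log K\log(H/K)}\big)$ | $\frac12\big(\sqrt{\log K}+\sqrt{\log(H/K)}\big)^2$ |

Thus the denominator $\sqrt{\log K}$ in (1) can be raised to $K$, with leading constant one, exactly when $\kappa\le1/3$. Beyond that point a new obstacle appears: the leader could be the luckiest member of a group of slightly better arms that is too sparse to detect. Beyond $\kappa=\sqrt2-1$, identical gaps are no longer the hardest case.

Section 2 defines the class of algorithms and presents ours. Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes. The appendices contain two lemmas and the analysis of ClusUCB.

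## 2. Runner-up Elimination

**Notation.** Write $H=T\Delta^2$, $L=\log H$ and $x_+=\max\{x,0\}$. The letter $C$ denotes an absolute constant that may change between occurrences. Each arm has an i.i.d. reward sequence, drawn in advance and independently of the other arms.

An algorithm is *round-based* if it maintains nonempty sets $A=B_0\supseteq B_1\supseteq\cdots$ and, in round $m$, pulls the arms of $B_m$ equally often in cyclic order. The order matters only when the horizon cuts a round short. Round lengths and deletions may depend arbitrarily on $K$, $T$, past rewards and internal randomness.

An algorithm is *admissible* if for every $\varepsilon>0$ there is a $C_\varepsilon$ such that

$$\mathbb E[R_T]\le C_\varepsilon KH^\varepsilon/\Delta\quad\text{for all }K,\ T\text{ and all instances with }H\ge K.$$

This condition is modelled on the uniformly good algorithms of Chan & Hu (2019). It excludes algorithms tuned to one value of $\Delta$. Any algorithm that satisfies (1), or the bound of UCB-Improved, is admissible.

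A *small-gap sequence* is a sequence of triples $(K,T,\Delta)$ with $\Delta\to0$, $H\to\infty$ and $\log K/\log H\to\kappa\in[0,1)$. Constant $K$ is allowed.

**The algorithm.** The leader among $K$ arms may owe its position to luck, and a union bound charges $\log K$ for this. Algorithm 1 reduces the charge when the runner-up is far behind. This correction comes from selective inference: it combines conditional and simultaneous inference on a winner, as in Andrews et al. (2024) and Sood (2024). Those methods concern a fixed sample. Here earlier deletions change who the runner-up is, which Lemma 2 has to account for. The rounding of rewards is taken from Agrawal & Goyal (2012).

> **Algorithm 1: Runner-up Elimination**
>
> **Input:** $K$ and $T$.
>
> **Initialization:** Set $B_0=A$ and $M=\lceil\log^2T\rceil$. For $0\le m\le M$, set
> $$h_m=\sqrt{M-m},\qquad n_m=\lceil Te^{-h_m}\rceil,\qquad \eta_m=\sqrt{2/n_m},$$
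> $$\gamma_m=2\log(h_m^2+3),\qquad\beta_m=(h_m-\log K)_++3\gamma_m.$$
> Replace every observed reward $X$ by an independent Bernoulli$(X)$ variable.
>
> **for** $m=0,\dots,M$, until $T$ pulls have been made:
>
> 1. Pull the arms of $B_m$ cyclically until each has $n_m$ pulls. Let $\hat r_i(m)$ be the sample mean and put $x_i=\sqrt{2n_m}\,\hat r_i(m)$.
> 2. If $|B_m|=1$, set $B_{m+1}=B_m$ and skip step 3. Otherwise let $x_{(1)}\ge x_{(2)}$ be the two largest values in $B_m$, and put
> $$W(\theta)=\Big[(x_{(1)}-\eta_m-\theta)_+^2-\min\{\log K,\ (x_{(2)}-\theta)_+^2\}\Big]_+.$$
> 3. Form $B_{m+1}$ by deleting every arm $i$ with
> $$Z_i:=\inf_{\theta\in\mathbb R}\{(\theta-x_i)_+^2+W(\theta)\}\ge\beta_m.$$

The statistic $Z_i$ measures the evidence against arm $i$ being optimal, with $\theta$ standing for its scaled mean. A leader has $Z_i=0$ and is never deleted. Note that $n_0=1$ and $n_M=T$.

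## 3. Main results

For $\kappa\in[0,1]$, let $\mathcal D_\kappa=\{(w,d):w\ge\sqrt\kappa,\ d\ge0,\ w^2+d^2\le1\}$, and define

$$g_1(\kappa)=\begin{cases}2(1-\kappa),&\kappa\le\frac13,\\[2pt] \frac{(1+\kappa)^2}{4\kappa},&\kappa\ge\frac13,\end{cases}\qquad g_2(\kappa)=\max_{\mathcal D_\kappa}w(w+d),\qquad g_0(\kappa)=\max_{\mathcal D_\kappa}(w+d)^2.$$

Put $g=\max\{g_1,g_2\}$. These functions are continuous, with values in $[1,2]$. The two columns of Table 1 are $gL/2$ and $g_0L/2$ (see Appendix B).

**Theorem 1 (Lower bound).** *For every admissible round-based algorithm and every small-gap sequence, there are Bernoulli instances with $K$ arms and smallest gap $\Delta$ on which*

$$\mathbb E[R_T]\ge(g(\kappa)-o(1))\,\frac{(K-1)\log H}{2\Delta}.$$

*If $\kappa<1/2$, instances with identical gaps give this bound with $g_1$ in place of $g$.*

*Proof.* See Section 4. □

**Theorem 2 (Matching upper bound).** *For every $\varepsilon>0$ there is a $C_\varepsilon$ such that, on every instance with $H\ge K$, Algorithm 1 satisfies*

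$$\mathbb E[R_T]\le\frac{K-1}{2\Delta}\Big[(g(\kappa)+\varepsilon)\log H+C_\varepsilon\Big],\qquad\kappa=\frac{\log K}{\log H}.$$

*If all gaps are equal, $g$ may be replaced by $g_1$.*

*Proof.* See Section 5. □

In particular Algorithm 1 is admissible, so it meets the lower bound without knowing $\Delta$. For $\sqrt2-1<\kappa<1$ we have $g_1<g$, so identical gaps are then strictly easier than the worst case.

Bounds that sum over the individual gaps, such as Corollary 1 of the ClusUCB paper, face a higher barrier.

**Corollary 1 (Arm-by-arm bounds).** *Under the hypotheses of Theorem 1, for every $\varepsilon>0$ there are Bernoulli instances with smallest gap $\Delta$ on which, eventually,*

$$\mathbb E[R_T]\ge(g_0(\kappa)-\varepsilon)\sum_{i\ne*}\frac{\log(T\Delta_i^2)}{2\Delta_i}.$$

*Proof.* See the end of Section 4. □

### Analysis of clustering

A *tuning of ClusUCB* chooses, as functions of $(K,T)$, a number of clusters $p$, cumulative pull counts $n_m$, and thresholds $\alpha_m,\alpha'_m\in[0,\infty]$. The arms are split uniformly at random into $p$ clusters whose sizes differ by at most one. After round $m$, two rules are applied to the surviving arms.

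- An arm is deleted if its sample mean trails the best in its cluster by more than $\alpha_m$.
- A cluster is deleted if its best sample mean trails the overall best by more than $\alpha'_m$.

If the schedule ends before the horizon, the survivors are pulled cyclically. This covers every choice of ClusUCB's parameters $\psi,\rho_a,\rho_s$. With $p=1$ it covers the elimination rule of UCB-Improved.

**Theorem 3 (ClusUCB is suboptimal).** *For every admissible tuning of ClusUCB and every small-gap sequence, there are Bernoulli instances with all gaps equal to $\Delta$ on which*

$$\mathbb E[R_T]\ge(g_0(\kappa)-o(1))\,\frac{(K-1)\log H}{2\Delta}.$$

*Proof.* See Appendix C. □

We have $g_0>g$ on $(0,1)$. At $\kappa=1/2$ the ratio is $4(\sqrt2-1)\approx1.66$. The theorem does not rely on (1) being correct: each tuning either violates (1) or pays $g_0$.

## 4. Proof of Theorem 1

Fix the algorithm and the sequence. We write "whp" for "with probability tending to one". If $n=O(L/\Delta^2)$, then $K(n+1)=o(T)$ because $\kappa<1$. Two facts follow.

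First, the event $\{N_i(T)\le n\}$ occurs exactly when arm $i$ is deleted after at most $n$ pulls. It is therefore determined by the internal randomness and the first $n$ rewards of each arm.

Second, on any instance whose smallest gap is $\asymp\Delta$,

$$\mathbb P(N_*(T)\le n)\le H^{\kappa-1+o(1)}.\tag2$$

Indeed, this event forces regret $\Omega(T\Delta)$, while admissibility bounds the expected regret by $KH^{o(1)}/\Delta$.

Let $\omega\asymp\Delta$, and let $n$ be integers with $2n\omega^2/L\to1$. We say that an arm is *at level $a$* if it is Bernoulli with mean $\frac12+a\omega$.

**Lemma 1.** *Fix $u>0$ and $d,s\ge0$. Let $i$ be an arm, and let $G$ be a set of $k=H^{s^2+o(1)}\ge1$ other arms. Under $P$, let arm $i$ be at level $-d$, a uniformly random $J\in G$ at level $u$, and the rest of $G$ at level $0$. Let all other arms be Bernoulli with deterministic means at most $\frac12$. Then $P(N_i(T)\le n)\to0$ if either*

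*(a) $d^2+(u^2-s^2)_+<1-\kappa$, or*

*(b) $u\ge s$ and, for some $a>s/2$, $\ (a+d)^2+(u-a)^2-(s-a)_+^2<1-\kappa$.*

*Proof.* All laws are restricted to the first $n$ rewards of each arm. Let $Y_j=(\hat r_j-\frac12)/\omega$, where $\hat r_j$ is the mean of those rewards. At level $a$ we have $Y_j\to a$ in probability. For fixed $x>0$, Hoeffding's bounds give

$$\mathbb P_a(Y_j\ge a+x)\le H^{-x^2+o(1)},\qquad\mathbb E_aH^{2x(Y_j-a)}\le H^{x^2+o(1)}.\tag3$$

Since $\omega\to0$, the likelihood ratio of level $a$ to level $0$ is

$$\Lambda_j(a)=(1-4a^2\omega^2)^{n/2}\Big(\frac{1+2a\omega}{1-2a\omega}\Big)^{n\omega Y_j}=H^{(2a+o(1))Y_j-a^2+o(1)},\tag4$$

where the $o(1)$ terms are deterministic.

Define an alternative $Q$ as follows. Each arm of $G$ is independently at level $a\ge0$ with probability $\pi$, and at level $0$ otherwise. Arm $i$ is at level $a+\delta$ for a small constant $\delta>0$. The other arms are unchanged.

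In every component of this mixture, $i$ is optimal and the smallest gap lies in $[\delta\omega,(a+\delta)\omega]$. So (2) gives $Q(N_i(T)\le n)\le H^{\kappa-1+o(1)}$. For any $c$,

$$P(N_i(T)\le n)\le P(dQ/dP<H^{-c})+H^c\,Q(N_i(T)\le n).$$

It suffices to find $c<1-\kappa$ such that $dQ/dP\ge H^{-c}$ whp under $P$. We have

$$\frac{dQ}{dP}=\frac{\Lambda_i(a+\delta)}{\Lambda_i(-d)}\cdot\frac{\prod_{j\in G}(1-\pi+\pi\Lambda_j(a))}{k^{-1}\sum_{j\in G}\Lambda_j(u)}.$$

By (4), the first fraction is $H^{-(a+\delta+d)^2+o_P(1)}$. In the second denominator, the term $j=J$ contributes $H^{u^2-s^2+o_P(1)}$, and the other terms have total expectation at most one. That denominator is thus at most $H^{(u^2-s^2)_++o_P(1)}$.

**Case a.** Take $a=\pi=0$. The product equals one, and condition (a) gives the claim for small $\delta$.

**Case b.** Take $\pi=H^b/k$, with $b$ slightly below $(s-a)_+^2$. Then $\pi\to0$. The factor $j=J$ of the product is at least

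$$\pi\Lambda_J(a)=H^{b-s^2+2au-a^2+o_P(1)}.$$

We show below that the other factors have product at least $1-o_P(1)$. It follows that

$$dQ/dP\ge H^{-(a+\delta+d)^2-(u-a)^2+b-o_P(1)},$$

and condition (b) gives the claim.

If $a\ge s$, then $b<0$, and those factors have product at least $(1-\pi)^k\to1$.

Otherwise put $x=s-a\in(0,a)$, so that $b<x^2<s^2/4$. The exponent $x^2$ is the very sparse branch of the detection boundary of Ingster (1997) and Donoho & Jin (2004), and we use the truncation customary there. For $j\in G\setminus\{J\}$, let

$$\xi_j=\pi\big(\Lambda_j(a)\mathbf 1\{Y_j\le s\}-1\big).$$

Given $J$, these variables are independent. Eventually $\xi_j\ge-\frac12$, so the $j$th factor is at least $1+\xi_j\ge e^{\xi_j-\xi_j^2}$. By (3),

$$\Big|\sum_j\mathbb E\xi_j\Big|\le k\pi\,\mathbb P_a(Y_j>s)\le H^{b-x^2+o(1)}\to0.$$

On $\{Y_j\le s\}$, equation (4) and $a>x$ give $\Lambda_j(a)\le H^{2x(Y_j-s)+s^2-x^2+o(1)}$. Using (3) again,

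$$\sum_j\mathbb E\xi_j^2\le k\pi^2\big(1+\mathbb E_a[\Lambda_j(a)\mathbf 1\{Y_j\le s\}]\big)\le H^{2b-s^2+o(1)}+H^{2b-2x^2+o(1)}\to0.$$

Hence $\sum_j(\xi_j-\xi_j^2)\to0$ in probability. □

The lemma holds for every sequence of choices of $i$, so its conclusion is uniform in $i$. We apply it to two families, with $s=\sqrt\kappa$, $\omega=\Delta/u$ and $n=\lfloor L/(2\omega^2)\rfloor$.

**Family 1: identical gaps, for $\kappa<1/2$.** Take $u$ slightly below $\sqrt{g_1(\kappa)}$. Put one uniformly random arm at level $u$ and all others at level $0$. Conditionally on $i\ne*$, this is the law $P$ with $d=0$ and $G=A\setminus\{i\}$. Condition (b) holds as follows.

- If $\kappa<1/3$, take $a=u/2>s$. The left side of (b) is $u^2/2<1-\kappa$.
- If $1/3\le\kappa<1/2$, take $a=u-s$, which is slightly below $(1-\kappa)/(2s)\in(s/2,s]$. The left side of (b) is $2as<1-\kappa$.

The regret, averaged over the position of $*$, is therefore at least

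$$(1-o(1))(K-1)n\Delta=(u^2-o(1))\frac{(K-1)L}{2\Delta}.$$

**Family 2: two gaps, for $\kappa>0$.** Let $(u,d)$ be a maximizer in the definition of $g_2$, multiplied by a constant slightly below one. Then condition (a) holds. Fix a set $G$ of $\lceil K/L\rceil=H^{\kappa+o(1)}$ arms, distributed as in the lemma, and put the other $(1-o(1))K$ arms at level $-d$. The smallest gap is $u\omega=\Delta$. The average regret is at least

$$(1-o(1))Kn(u+d)\omega=(u(u+d)-o(1))\frac{KL}{2\Delta}.$$

In each family, some position of $*$ gives at least the average regret. Letting the constants approach their limits proves the bound with $g_1$ for $\kappa<1/2$ and with $g_2$ for $\kappa>0$. Since $g=g_1$ for $\kappa\le\sqrt2-1$ and $g=g_2$ otherwise, Theorem 1 follows. □

For Corollary 1, use Family 1 when $\kappa=0$. Otherwise use Family 2 with a maximizer for $g_0$. The sum in the corollary is then $(1+o(1))KL/(2(u+d)\omega)$, and the regret is at least $(u+d)^2-o(1)$ times this. □

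## 5. Proof of Theorem 2

After rounding, arm $j$ is Bernoulli with mean $r_j$. We define $\hat r_j(m)$ and $x_j$ for every arm from its reward sequence, and define all the sets $B_m$ by ignoring the horizon. The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *There are events $F_0,\dots,F_M$ with*

$$\mathbb P(F_m)\le C\,\frac{Kn_m}T\,(1+h_m)^{-7}$$

*such that $*\in B_{m+1}$ whenever none of $F_0,\dots,F_m$ occurs.*

**Lemma 3.** *Let $0<s\le\sqrt{L'}$ and $0<u\le v$, and put*

$$\Psi_{u,v}(y)=(v-y)_+^2+\big[y_+^2-\min\{s^2,(y-u+s)_+^2\}\big]_+.$$

*If $\Psi_{u,v}(y)\le L'-s^2$ for some $y$, then $uv\le g(s^2/L')L'$. If moreover $u=v$, then $uv\le g_1(s^2/L')L'$.*

For $\nu>0$, let $m(\nu)$ be the first round with $n_m\ge\nu$, or $M$ if there is none. The schedule satisfies

$$\log\frac T{n_m}\le h_m\le\log\frac T{n_m}+1,\qquad n_{m(\nu)}\le1+\nu\exp\frac1{\max\{1,\log(T/\nu)\}}.\tag5$$

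For the last inequality, if $m=m(\nu)\ge1$, then $Te^{-h_{m-1}}<\nu$ and $h_{m-1}-h_m\le1/h_{m-1}\le1$.

**Step a: a crude deadline for each arm.** For $i\ne*$, let $L_i=\log(T\Delta_i^2)\ge\log K$. Put $\nu'_i=C_1L_i/\Delta_i^2$ and $m'_i=m(\nu'_i)$, where $C_1\ge8$ is a large absolute constant. By (5) and $L_i=L+2\log(\Delta_i/\Delta)$,

$$\Delta_in_{m'_i}\le CL/\Delta.\tag6$$

Suppose $\nu'_i\le T$, and consider round $m=m'_i$. Let $v=\sqrt{2n_m}\,\Delta_i$ and $D'_i=\{x_*-x_i\le v/2\}$. Hoeffding's inequality gives

$$\mathbb P(D'_i)\le2e^{-v^2/16}\le2/(T\Delta_i^2).$$

If $i,*\in B_m$, then $Z_i\ge\frac12(x_*-x_i-\eta_m)_+^2-\log K$. Also $h_m\le L_i+1$, so $\beta_m+\log K\le CL_i$ with $C$ independent of $C_1$. For $C_1$ large enough, arm $i$ is therefore deleted unless $D'_i$ occurs.

If $\nu'_i>T$, put $D'_i=\emptyset$. In both cases, $*\in B_{m'_i}$ implies $N_i(T)\le n_{m'_i}$ outside $D'_i$.

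**Step b: the cost of losing the optimal arm.** Let $\sigma$ be the first $m$ for which $F_m$ occurs, or $\infty$ if there is none. If $m<m'_i$, then $q=n_m\Delta_i^2$ satisfies $q<C_1L_i\le C_1(h_m+\log q)$. Hence $q\le C(1+h_m)$, and so $n_m\Delta_i\le C(1+h_m)/\Delta$. By Lemma 2,

$$\mathbb E\sum_{i\ne*}\Delta_iN_i(T)\mathbf 1\{\sigma<m'_i\}\le T\sum_m\mathbb P(F_m)\max_{i:\,m<m'_i}\Delta_i\le\frac{CK}\Delta\sum_m(1+h_m)^{-6}\le\frac{CK}\Delta,\tag7$$

where an empty maximum is zero.

Steps a and b already give $\mathbb E[R_T]\le CKL/\Delta$, which proves the theorem for bounded $H$. From now on $\varepsilon\le1$, and $H$ exceeds a constant depending only on $\varepsilon$. All $o(1)$ terms are uniform as $H\to\infty$.

**Step c: a sharp deadline.** Put

$$\nu_i=\frac{(g(\kappa)+\varepsilon)L}{2\Delta\Delta_i}\le T,\qquad m_i=m(\min\{\nu_i,\nu'_i\}).$$

If $\nu_i\ge\nu'_i$, then $m_i=m'_i$, and we put $D_i=\emptyset$.

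Otherwise $\Delta_i/\Delta\le2C_1(1+2\log(\Delta_i/\Delta))$, so $\Delta_i\le C\Delta$. Consider round $m=m_i$, and let

$$u=\sqrt{2n_m}\,\Delta,\qquad v=\sqrt{2n_m}\,\Delta_i,\qquad\theta^*=\sqrt{2n_m}\,r^*,\qquad s=\sqrt{\log K},\qquad\xi=L^{1/4}.$$

Then $uv\ge(g(\kappa)+\varepsilon)L$ and $u\ge\sqrt{L/C}$. By (5), $h_m\le\log(CH/L)+1\le L$. Hence $\beta_m\le L'-s^2$, where $L'=L+6\log(L^2+3)$.

Let $D_i$ be the event that at least one of the inequalities

$$x_*\ge\theta^*-\xi,\qquad x_i\le\theta^*-v+\xi,\qquad\max_{j\ne*}x_j\le\theta^*-u+s+\xi$$

fails. Hoeffding's inequality and a union bound give $\mathbb P(D_i)\le3e^{-\sqrt L}$.

Suppose that $i,*\in B_m$ and that $D_i$ does not occur. Put $u'=u-2\xi-\eta_m$ and $v'=v-2\xi-\eta_m$. We have $x_{(1)}\ge x_*$ and $x_{(2)}\le\max_{j\ne*}x_j$. Substituting $\theta=\theta^*-\xi-\eta_m-y$ therefore gives $Z_i\ge\inf_y\Psi_{u',v'}(y)$.

Now $0<u'\le v'$. By uniform continuity of $g$,

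$$u'v'\ge(1-o(1))(g(\kappa)+\varepsilon)L>g(s^2/L')L'.$$

Lemma 3 gives $Z_i\ge L'-s^2\ge\beta_m$, so arm $i$ is deleted.

**Step d: summing up.** If $\sigma\ge m'_i$, then $*\in B_{m'_i}\subseteq B_{m_i}$. Steps a and c thus give

$$N_i(T)\le n_{m_i}+n_{m'_i}\mathbf 1_{D_i}+T\mathbf 1_{D'_i}+N_i(T)\mathbf 1\{\sigma<m'_i\}.$$

Multiply by $\Delta_i$ and take expectations. By (5), the first term contributes at most $1+(1+o(1))(g(\kappa)+\varepsilon)L/(2\Delta)$. The second and third contribute at most $C/\Delta$, by (6) and the bounds on $\mathbb P(D_i)$ and $\mathbb P(D'_i)$. The sum of the last terms is bounded by (7). Summing over $i\ne*$ and rescaling $\varepsilon$ proves the bound.

If all gaps are equal, then $u'=v'$, and the same argument applies with $g_1$. □

## 6. Conclusions and future work

For small gaps and $K=H^{\kappa+o(1)}$ with $\kappa<1$, we have determined the optimal leading term of admissible round-based algorithms. Having many arms does lower the cost per arm, but random clustering does not achieve the optimal saving.

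The lower bounds are first order, and they do not apply to EClusUCB or AClusUCB, which sample surviving arms unequally. Natural next questions are the constants for gaps that do not vanish, and the optimal regret for each individual profile of gaps.

## References

Agrawal, S. and Goyal, N. Analysis of Thompson sampling for the multi-armed bandit problem. In *COLT*, 2012.

Andrews, I., Kitagawa, T., and McCloskey, A. Inference on winners. *Quarterly Journal of Economics*, 139(1), 2024.

Anonymous. UCB with clustering and improved exploration. Manuscript.

Auer, P. and Ortner, R. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

Chan, H. P. and Hu, S. Optimal UCB adjustments for large arm sizes. arXiv:1909.02229, 2019.

Donoho, D. and Jin, J. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32(3):962–994, 2004.

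Garivier, A., Kaufmann, E., and Lattimore, T. On explore-then-commit strategies. arXiv:1605.08988, 2016.

Hassidim, A., Kupfer, R., and Singer, Y. An optimal elimination algorithm for learning a best arm. arXiv:2006.11647, 2020.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Ingster, Yu. I. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6:47–69, 1997.

Khair, M. and Komiyama, J. Rethinking successive rejects algorithms. arXiv:2610.22051, 2026.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

Sood, A. Selective inference is easier with p-values. arXiv:2411.13764, 2024.

# Appendix

## A. Proof of Lemma 2

Fix $m$. Write $n=n_m$, $\eta=\eta_m$, $\theta^*=\sqrt{2n}\,r^*$ and $y_j=x_j-\theta^*$.

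**A binomial inequality.** For $j\ne*$, $z\ge0$ and $x>0$,

$$\mathbb P\big((y_j-\eta)_+^2\ge z^2+x\big)\le e^{-x}\,\mathbb P(y_j>z).\tag8$$

To prove this, let $S=n\hat r_j(m)$. We may assume $r_j>0$. The logit function has derivative at least 4, so for integers $nr^*\le k<n$,

$$\frac{\mathbb P(S=k+1)}{\mathbb P(S=k)}=\exp\Big(\operatorname{logit}r_j-\operatorname{logit}\frac{k+1}{n+1}\Big)\le e^{-4(k-nr^*)/n}.$$

The right side decreases in $k$. Hence $\mathbb P(S\ge k+1)\le e^{-4(k-nr^*)/n}\,\mathbb P(S\ge k)$ for all integers $k\ge nr^*$.

Put $w=nr^*+z\sqrt{n/2}$ and $w'=nr^*+\sqrt{(z^2+x)n/2}$. The two events in (8) are $\{S\ge\lceil w'\rceil+1\}$ and $\{S\ge\lfloor w\rfloor+1\}$. Iterating the last inequality proves (8), because

$$\frac4n\sum_{k=\lfloor w\rfloor+1}^{\lceil w'\rceil}(k-nr^*)\ge\frac4n\int_w^{w'}(t-nr^*)\,dt=x.$$

**Regular arms.** Call arm $j$ *$m$-regular* if $\hat r_j(k)\ge r^*-\sqrt{\gamma_k/(2n_k)}$ for all $k\le m$. This depends only on the rewards of arm $j$.

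Given $\hat r_j(m)$, the first $n_k$ rewards form a sample without replacement from the first $n$. The mean of such a sample falls $t$ below the population mean with probability at most $e^{-2n_kt^2}$ (Hoeffding, 1963, Section 6). Therefore

$$\mathbb P(j\text{ is }m\text{-regular}\mid y_j)\ge1-\sum_ke^{-\gamma_k}\ge1-\sum_{l\ge3}l^{-2}\ge\tfrac12\quad\text{on }\{y_j\ge0\}.\tag9$$

For $j\ne*$, let $z_j$ be the maximum of $0$ and the values $y_l$ of the $m$-regular arms $l\notin\{j,*\}$. It is independent of the rewards of arm $j$. The events $\{y_j>z_j,\ j\text{ is }m\text{-regular}\}$, for $j\ne*$, are disjoint. So (8) and (9) give

$$\sum_{j\ne*}\mathbb P\big((y_j-\eta)_+^2\ge z_j^2+x\big)\le e^{-x}\sum_{j\ne*}\mathbb P(y_j>z_j)\le2e^{-x}.$$

Hoeffding's inequality also gives $\sum_{j\ne*}\mathbb P((y_j)_+^2\ge\log K+x)\le e^{-x}$. Consequently

$$V=\max_{j\ne*}\big[(y_j-\eta)_+^2-\min\{\log K,z_j^2\}\big]_+$$

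satisfies $\mathbb P(V\ge x)\le3e^{-x}$.

**The events $F_m$.** Define $F_m=\{y_*^2+V\ge\beta_m-\gamma_m\}$. The variables $y_*^2$ and $V$ are independent, and $\mathbb P(y_*^2\ge x)\le2e^{-x}$. Their sum is thus stochastically dominated by $\log6$ plus two independent standard exponentials. Hence

$$\mathbb P(y_*^2+V\ge x)\le6(1+x)e^{-x}.$$

At $x=\beta_m-\gamma_m$ we have $1+x\le C(1+h_m)$ and $e^{-x}\le(Kn_m/T)(h_m^2+3)^{-4}$. This gives the stated bound on $\mathbb P(F_m)$.

**Survival.** We show by induction that, if none of $F_0,\dots,F_m$ occurs, then $B_{m+1}$ contains $*$ and every $m$-regular arm. These arms lie in $B_m$, by the induction hypothesis or because $B_0=A$. We may assume $|B_m|\ge2$.

If $*$ is a leader, then $W(\theta^*)\le y_*^2$ and $Z_*=0$. Otherwise let $j\ne*$ be a leader. All $m$-regular arms are present, so $(x_{(2)}-\theta^*)_+\ge z_j$. Then $W(\theta^*)\le V$, and $Z_*\le y_*^2+V<\beta_m$.

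In both cases, every $m$-regular arm $i$ has $Z_i\le\gamma_m+W(\theta^*)<\beta_m$. □

## B. The function $g$ and proof of Lemma 3

**Closed forms.** At $(w,d)=(\cos\phi,\sin\phi)$,

$$w(w+d)=\tfrac12+\tfrac1{\sqrt2}\sin(2\phi+\pi/4),\qquad(w+d)^2=1+\sin2\phi.$$

Maximizing over $0\le\phi\le\arccos\sqrt\kappa$ gives

$$g_2=\begin{cases}\frac{1+\sqrt2}2,&\kappa\le\frac{2+\sqrt2}4,\\ \kappa+\sqrt{\kappa(1-\kappa)},&\text{otherwise},\end{cases}\qquad g_0=\begin{cases}2,&\kappa\le\frac12,\\(\sqrt\kappa+\sqrt{1-\kappa})^2,&\text{otherwise}.\end{cases}$$

The function $g_1$ is strictly decreasing and equals $(1+\sqrt2)/2$ at $\sqrt2-1$. For $4/5\le\kappa<1$,

$$g_1-\kappa=\frac{(1-\kappa)(1+3\kappa)}{4\kappa}<2(1-\kappa)\le\sqrt{\kappa(1-\kappa)}.$$

Hence $g=g_1$ on $[0,\sqrt2-1]$, and $g=g_2>g_1$ on $(\sqrt2-1,1)$. Also $g_1\ge2(1-\kappa)$ everywhere, since $(1+\kappa)^2-8\kappa(1-\kappa)=(1-3\kappa)^2$.

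*Proof of Lemma 3.* By scaling, assume $L'=1$, and put $\kappa=s^2$. Suppose $\Psi(y)\le1-\kappa$.

**Case a: $u\le\max\{y,s\}$.** Put $w=\max\{y,s\}$ and $d=(v-w)_+$. Then $\Psi(y)\ge d^2+w^2-\kappa$, so $(w,d)\in\mathcal D_\kappa$. Hence $uv\le w(w+d)\le g_2$. If $u=v$, then also $uv\le w^2\le1\le g_1$.

**Case b: $u>\max\{y,s\}$.** Replacing a negative $y$ by $0$, assume $y\in[0,u]$. Put $a=u-s>0$. On $[0,u]$, the function $\Psi$ agrees with the convex function

$$f(y)=(v-y)^2+y^2-(y-a)_+^2.$$

**Case b1: $v\le2a$.** The minimum of $f$ is $v^2/2$. So $uv\le v^2\le2(1-\kappa)\le g_1$.

**Case b2: $v>2a$.** The minimum of $f$ is at $b=v-a$ and equals $2ab$. If $b\ge u$, then $\Psi(u)\le\Psi(y)$, and Case a applies with $y=u$. Otherwise

$$b\ge s,\qquad a\le b\le a+s,\qquad2ab\le1-\kappa,\qquad uv=(a+s)(a+b).$$

If $u=v$, then $b=s$. So $u\le\min\{2s,(1+\kappa)/(2s)\}$, which gives $u^2\le g_1$.

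In general, increase $a$ and $b$ by the same amount until $2ab=1-\kappa$. This preserves the three linear constraints and increases $(a+s)(a+b)$. On this hyperbola,

$$(a+s)(a+b)=a^2+sa+\frac{1-\kappa}2+\frac{s(1-\kappa)}{2a}$$

is convex in $a$, and the feasible values of $a$ form a compact interval. The maximum is therefore attained where a linear constraint is tight.

- If $b=a$, the value is at most $(a+b)^2=2(1-\kappa)\le g_1$.
- If $b=s$, then $a=(1-\kappa)/(2s)\le s$. So $\kappa\ge1/3$, and the value is $(a+s)^2=g_1$.
- If $b=a+s$, then $a^2+b^2=2ab+s^2=1$. So $(b,a)\in\mathcal D_\kappa$, and the value is $b(b+a)\le g_2$. □

## C. Proof of Theorem 3

For $\kappa=0$ the claim follows from Theorem 1, so let $\kappa>0$. Passing to subsequences, assume that $K/p=H^{\lambda+o(1)}$ with $\lambda\in[0,\kappa]$, and that $p$ is constant or tends to infinity. Put

$$\omega_m=\sqrt{L/(2n_m)},\qquad t_m=\Delta/\omega_m,\qquad X_j(m)=(\hat r_j(m)-\tfrac12)/\omega_m.$$

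Fix $\sqrt\kappa<\underline t<1<\bar t<\sqrt{g_0(\kappa)}$. Call round $m$ *early* if $t_m\le\bar t$, and let $\mathcal W=\{m:\underline t\le t_m\le\bar t\}$. All early rounds fit within the horizon. By (2), on any instance with smallest gap $\asymp\Delta$, the optimal arm survives them whp.

**Step a: the thresholds are large.** We claim that, uniformly over $m\in\mathcal W$,

$$\frac{\alpha_m}{\omega_m}\ge\sqrt{g_0}-o(1)\ \text{ if }p\text{ is constant},\qquad\frac{\alpha'_m}{\omega_m}\ge\sqrt{g_0}-\sqrt\lambda-o(1)\ \text{ if }p\ge2.\tag{10}$$

Take any sequence of rounds $m\in\mathcal W$, and apply Lemma 1(a) with $n=n_m$ and $\omega=\omega_m$. Whp, both $i$ and $*$ survive round $m$, while $X_*(m)-X_i(m)=u+d+o_P(1)$. Let $(w_0,d_0)$ be a maximizer in the definition of $g_0$.

For the first inequality, take $|G|=\lceil K/L\rceil$ and $(u,d)$ arbitrarily close to $(w_0,d_0)$, satisfying (a). Arms $i$ and $*$ share a cluster with probability tending to $1/p$. Hence $\alpha_m/\omega_m\ge u+d-o(1)$.

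For the second, take $|G|=\lfloor p/2\rfloor=H^{\kappa-\lambda+o(1)}$, and give all arms outside $G\cup\{i\}$ mean zero. Condition (a) allows $(u,d)$ arbitrarily close to $(\sqrt{w_0^2-\lambda},d_0)$, whose coordinates sum to at least $\sqrt{g_0}-\sqrt\lambda$. With probability at least $1/2$, the cluster of $i$ misses $G$, and then $i$ leads that cluster. Hence $\alpha'_m/\omega_m\ge u+d-o(1)$.

**Step b: a cluster without the optimal arm.** Fix an arm $i$ and let $S$ be its cluster. Run the arm rule alone on the reward sequences of $S$, and call the arms that it retains *local survivors*. Until the cluster is deleted, these are exactly its surviving arms.

Let $P_0$ give every arm mean $\frac12$. We claim that under $P_0$, for each $\varepsilon>0$, whp:

1. arm $i$ is a local survivor throughout the early rounds;
2. in every round $m\in\mathcal W$, some local survivor $j$ has $X_j(m)\ge\sqrt\lambda-\varepsilon$.

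For the first claim, raise the mean of $i$ by $\delta\Delta$, where $0<\delta^2\bar t^2<1-\kappa$. By (2), the claim then fails with probability at most $H^{\kappa-1+o(1)}$. By (4), the likelihood ratio on the first $\lfloor\bar t^2L/(2\Delta^2)\rfloor$ rewards is $H^{-\delta^2\bar t^2+o_P(1)}$ under $P_0$. The change of measure in Lemma 1 gives the claim.

For $\lambda=0$, the second claim follows from the first and Hoeffding's maximal inequality. For $\lambda>0$, take a small $\delta>0$ and cover $[\underline t,\bar t]$ by finitely many intervals $[(1-\delta)t,t]$. For one such interval, put

$$\omega=\Delta/t,\qquad n=\lfloor L/(2\omega^2)\rfloor,\qquad a=(1-\delta)\sqrt\lambda.$$

Let $P'$ put a uniformly random $J\in S$ at level $a$. By symmetry within $S$ and (2), $J$ is whp a local survivor throughout the early rounds. By the maximal inequality, $X_J(m)\ge(1-\delta)a-o_P(1)$ uniformly on the interval. So the second claim holds on this interval under $P'$.

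It remains to transfer this to $P_0$. On the first $n$ rewards, $dP'/dP_0=|S|^{-1}\sum_{j\in S}\Lambda_j(a)$. Truncate each term to $\{Y_j\le a+\delta'\}$, where $\delta'>0$ and $a^2+2a\delta'<\lambda$. Given $S$, the truncated average has mean tending to one and, by (4), variance at most $H^{a^2+2a\delta'-\lambda+o(1)}\to0$. The discarded part has mean tending to zero. So the total variation distance between $P'$ and $P_0$ tends to zero, and the second claim follows.

**Step c: identical gaps.** Give a uniformly random arm mean $\frac12+\Delta$ and all others mean $\frac12$. Condition on $i\ne*$. Lemma 1(a), with $u=\underline t$ and $d=0$, shows that $i$ survives all rounds with $t_m<\underline t$ whp.

Apply Hoeffding's maximal inequality on finitely many short intervals as above, with a union bound over the arms. Uniformly on $\mathcal W$, this gives

$$X_i(m)=o_P(1),\qquad X_*(m)=t_m+o_P(1),\qquad\max_{j\ne*}X_j(m)\le\sqrt\kappa+o_P(1).$$

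Thus $*$ is whp present and leading throughout $\mathcal W$.

Suppose $*\notin S$. The rewards in $S$ are then distributed as under $P_0$, so Step b applies. The arm rule whp spares $i$. The best survivor of $S$ trails $*$ by at most $(\bar t-\sqrt\lambda+\varepsilon+o_P(1))\omega_m$. For small $\varepsilon$ this is below $\alpha'_m$ by (10), so the cluster also survives.

The event $*\in S$ has probability at most $1/p$, so it matters only when $p$ is constant. In that case the cluster contains the leader and survives. Arm $i$ trails by at most $(\bar t+o_P(1))\omega_m$, which is below $\alpha_m$ by (10).

Hence each suboptimal arm whp survives all early rounds, and so receives at least $\lfloor\bar t^2L/(2\Delta^2)\rfloor$ pulls. Summing over the arms and letting $\bar t\uparrow\sqrt{g_0(\kappa)}$ proves the theorem. □
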